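\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=17cm,vscale=0.8]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Index Distribution of the Sum of Two Cauchy Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average of two independent $N\times N$ Cauchy matrices has exactly the same mean spectral density as a single one. We study its number $N_+$ of positive eigenvalues, which is, up to an affine change, the Maslov index of three random Lagrangian subspaces. For Dyson index $\beta=2$ we show that $N_+$ is the number of particles in the upper half-plane of an explicit two-dimensional Coulomb gas. For large $N$ this gas fills an ideal hyperbolic triangle and its mirror image. For $\beta=1,2,4$ we prove that $N_+/N$ satisfies a large deviation principle at speed $\beta N^2$, and we compute the rate function in terms of ${}_2F_1(\frac13,\frac23;1;\cdot)$. For the same values of $\beta$ we obtain the variance at every finite $N$, and a central limit theorem. The variance grows as $3\ln N/(\beta\pi^2)$, whereas the corresponding factor is $2$ for one Cauchy matrix and $1$ for a Gaussian matrix.
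\end{abstract}

\section{Introduction}

The \emph{index} $N_+$ of a self-adjoint $N\times N$ matrix is the number of its positive eigenvalues. For Gaussian matrices with Dyson index $\beta$, its variance grows as $\ln N/(\beta\pi^2)$, and its large deviations are described by a constrained Coulomb gas \cite{CGG,MNSV}. The same method has been applied to Wishart and Ginibre matrices \cite{MV,ATW} and to other counting statistics \cite{MMSV2}. Marino, Majumdar, Schehr and Vivo \cite{MMSV} treated the Cauchy ensemble
\be
P(\bH)\propto\left[\det(1+\bH^2)\right]^{-\beta(N-1)/2-1},\label{cauchy}
\ee
where $\bH$ is real symmetric ($\beta=1$), complex Hermitian ($\beta=2$) or quaternion self-dual ($\beta=4$, each Kramers pair being counted once). They found a variance $2\ln N/(\beta\pi^2)$, and suggested that the factor $2$ arises because the mean density $1/[\pi(1+\lambda^2)]$ has no edge.

The scalar Cauchy law is stable under averaging, and the matrix law keeps this property at the level of the mean density. Indeed, \eqref{cauchy} is the Poisson kernel at the point $\ii$ of the matrix upper half-plane \cite{Hua,Koranyi}. For a fixed self-adjoint $\bX$ and $\im\zeta>0$, this gives
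\be
\langle\Tr(\bX+\bH+\zeta)^{-1}\rangle=\Tr(\bX+\ii+\zeta)^{-1}.\label{poisson}
\ee
Let $\bH_1,\bH_2$ be independent with law \eqref{cauchy}. Applying \eqref{poisson} twice shows that $(\bH_1+\bH_2)/2$ has mean density $1/[\pi(1+\lambda^2)]$ for every $N$. We therefore ask whether the index can tell the average of two Cauchy matrices from a single one. From now on, $N_+$ denotes the index of
\[
\bM=\bH_1+\bH_2,
\]
and $\mathcal P_\beta(p,N)=\Prob[N_+=p]$.

The question also has a geometric meaning. For $\beta=1$, the graph of a Cauchy matrix is a uniformly distributed Lagrangian subspace of $\mathbb R^{2N}$. The signature $2N_+-N$ is the Maslov triple index \cite{CLM} of the graphs of $\bH_1$ and $-\bH_2$ and of the vertical subspace. By unitary invariance, it has the law of the Maslov index of three independent uniform Lagrangian subspaces.

The works cited above start from a Coulomb gas formula for the eigenvalues, which we do not have for $\bM$. For sums of invariant matrices, large deviations have been obtained for the top eigenvalue \cite{GM,MP} and, in variational form, for the spectral measure \cite{BGH,NS}. These results assume bounded spectra or moment conditions that fail here. Kieburg and Monteleone \cite{KM} found, numerically and by supersymmetry, that adding heavy-tailed invariant matrices can change the statistics of the largest eigenvalues while preserving the limiting density. We know of no earlier computation of the index distribution of $\bM$.

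Our starting point is that, for $\beta=2$, the index is governed by a Coulomb gas in the complex plane.

\begin{theorem}\label{thm1}
Let $\beta=2$, and let $z_1,\dots,z_N$ be the zeros of $z\mapsto\det(\bH_1+\ii-z\bM)$. Almost surely, $N_+$ is the number of $z_j$ in the upper half-plane. The joint density of the $z_j$ on $\mathbb C^N$ is proportional to
\be
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^N\frac{|\im z_j|^{2N-1}}{|z_j(1-z_j)|^{2N}}.\label{gasz}
\ee
In particular, $N_+$ is distributed as a sum of $N$ independent Bernoulli variables. As $N\to\infty$, the empirical measure of the $z_j$ converges weakly, in probability, to $d^2z/[2\pi(\im z)^2]$ restricted to $\{0\le\re z\le1,\ |z-\frac12|\ge\frac12\}$.
\end{theorem}

The limit is the normalized hyperbolic area of the two ideal triangles with vertices $0,1,\infty$. We solve the equilibrium problem of this gas when a prescribed fraction $\kappa$ of the particles lies in the upper half-plane. A coupling argument then carries the resulting rate function over to $\beta=1$ and $\beta=4$.

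\begin{theorem}\label{thm2}
Let $F={}_2F_1(\frac13,\frac23;1;\cdot)$. Define $\psi$ on $[0,1]$ by $\psi(\frac12)=0$, $\psi(1-\kappa)=\psi(\kappa)$ and
\be
\kappa=\frac12+\frac13\int_0^sF(1-u^2)\,du,\qquad
\psi'(\kappa)=\frac{\pi}{3\sqrt3}\int_0^sF(u^2)\,du,\qquad 0\le s\le1.\label{rate}
\ee
For $\beta=1,2,4$ and every interval $I\subset[0,1]$ of positive length,
\be
\lim_{N\to\infty}\frac1{\beta N^2}\ln\Prob[N_+/N\in I]=-\inf_I\psi.\label{ldp}
\ee
For $\beta=2$ one also has $(2N^2)^{-1}\ln\mathcal P_2(p,N)\to-\psi(\kappa)$ whenever $p/N\to\kappa\in[0,1]$. The function $\psi$ is strictly convex, and
\be
\psi(1)=\frac14\ln\frac{27}{16},\qquad
\psi\left(\tfrac12+\delta\right)\sim\frac{\pi^2}{6}\,\frac{\delta^2}{\ln(1/|\delta|)}\quad\text{as }\delta\to0.\label{special}
\ee
\end{theorem}

For one Cauchy matrix the endpoint value is $\frac14\ln2$ \cite{MMSV}, so the two rate functions differ. The typical fluctuations differ too.

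\begin{theorem}\label{thm3}
For $\beta=1,2,4$ and every $N$,
\be
\Var(N_+)=\frac3{2\pi^2}\sum_{j=0}^{N-1}\sum_{n=1}^\infty\frac1{(n+\beta j/2)^2}.\label{var}
\ee
As $N\to\infty$, $\Var(N_+)=\frac3{\beta\pi^2}\ln N+\mathcal O(1)$, and $(N_+-N/2)/\sqrt{\Var(N_+)}$ converges in law to a standard Gaussian variable.
\end{theorem}

The prefactor of $\ln N$ is therefore not determined by the mean density, and in particular not by the presence or absence of an edge.

Section \ref{secgas} derives the gas \eqref{gasz}, and section \ref{secdens} finds its constrained density. In section \ref{secrate} we compute the rate function for $\beta=2$, and in section \ref{secasym} we prove \eqref{special}. Section \ref{secvar}, which can be read independently, proves Theorem \ref{thm3}. Section \ref{secconc} concludes. The extension of \eqref{ldp} to $\beta=1,4$ is proved in Appendix \ref{app}.

\section{Coulomb gas formulation in the complex plane}\label{secgas}

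Let $\beta=2$. The $z_j$ are the eigenvalues of $\bZ=\bM^{-1}(\bH_1+\ii)$. We have $\bH_1+\ii=\bM\bZ$ and $\bH_2-\ii=\bM(1-\bZ)$, and
\be
\bM\bZ-\bZ^\dagger\bM=2\ii.\label{lyap}
\ee
We first find the law of $\bZ$, and then integrate out everything except its eigenvalues.

\medskip\noindent\underline{\textit{Law of $\bZ$.}}
On Hermitian matrices, the linear map $\bX\mapsto(\bX\bZ-\bZ^\dagger\bX)/2\ii$ has determinant $\prod_{j,k}[(z_j-\bar z_k)/2\ii]$. This is a rational function of $(\bH_1,\bM)$ which does not vanish at $(0,1)$, so it is almost surely nonzero. Conversely, take any $\bZ$ for which it is nonzero. Then \eqref{lyap} has a unique Hermitian solution $\bM$. This solution is invertible, because $\bM v=0$ implies $2\ii v^\dagger v=0$. Moreover $\bH_1=\bM\bZ-\ii$ is Hermitian. Thus $(\bH_1,\bM)\mapsto\bZ$ is a bijection between open sets of full measure.

Differentiation gives $\bM\,d\bZ=d\bH_1-d\bM\,\bZ$. Left multiplication by $\bM$ has real Jacobian $|\det\bM|^{2N}$. The anti-Hermitian part of the right-hand side involves only $d\bM$, through the linear map above. Its Hermitian part is $d\bH_1$ plus terms in $d\bM$. The volume elements are therefore related by
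\[
|\det\bM|^{2N}d\bZ\propto\prod_{j,k}|z_j-\bar z_k|\;d\bH_1\,d\bM .
\]
The density of $(\bH_1,\bM)$ is proportional to $|\det(\bH_1+\ii)\det(\bH_2-\ii)|^{-2N}$. Hence
\be
P(\bZ)\propto|\det\bM|^{-2N}\prod_{j,k}|z_j-\bar z_k|^{-1}\prod_j|z_j(1-z_j)|^{-2N},\label{PZ}
\ee
where $\bM$ is the function of $\bZ$ defined by \eqref{lyap}.

\medskip\noindent\underline{\textit{Law of the eigenvalues.}}
The density \eqref{PZ} is invariant under unitary conjugation. The Schur decomposition reduces $\bZ$ to upper triangular form, with Jacobian $\prod_{j<k}|z_j-z_k|^2$ \cite{Forrester}. We integrate over the entries above the diagonal one column at a time, as is done for other ensembles in \cite{FK}.

For triangular $\bZ$, the leading $n\times n$ blocks $\bZ_n,\bM_n$ also satisfy \eqref{lyap}. So $\bM_n$ is invertible and depends only on $\bZ_n$. We may thus write
\[
\bZ_n=\begin{pmatrix}\bZ_{n-1}&t_n\\0&z_n\end{pmatrix},\qquad
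\bM_n=\begin{pmatrix}\bM_{n-1}&\bM_{n-1}\xi_n\\ \xi_n^\dagger\bM_{n-1}&c_n\end{pmatrix},
\]
with $t_n,\xi_n\in\mathbb C^{n-1}$. The last column of \eqref{lyap} reads
\be
t_n=\bM_{n-1}^{-1}(\bZ_{n-1}^\dagger-z_n)\bM_{n-1}\xi_n,\qquad
c_n\im z_n+\im(\xi_n^\dagger\bM_{n-1}t_n)=1.\label{column}
\ee
Insert the first equation into the second, and use $\im(\xi^\dagger\bZ_{n-1}^\dagger\bM_{n-1}\xi)=-|\xi|^2$. This gives
\be
\frac{\det\bM_n}{\det\bM_{n-1}}=c_n-\xi_n^\dagger\bM_{n-1}\xi_n=\frac{1+|\xi_n|^2}{\im z_n}.\label{pivot}
\ee
The index of $\bM$ is the number of positive ratios \eqref{pivot}, which is the number of $z_n$ in the upper half-plane. (This is a case of the inertia theorem \cite{OS}.)

By \eqref{column}, the change of variables $(t_n)\mapsto(\xi_n)$ is triangular, and $dt_n=\prod_{j<n}|z_n-\bar z_j|^2d\xi_n$. Therefore
\[
\int|\det\bM|^{-2N}\prod_ndt_n=\prod_j|\im z_j|^{2N}\prod_{j<k}|z_j-\bar z_k|^2\prod_{n=2}^N\int_{\mathbb C^{n-1}}\frac{d\xi}{(1+|\xi|^2)^{2N}}.
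\]
The last product is a finite constant. All the factors $|z_j-\bar z_k|$ with $j\ne k$ cancel against those in \eqref{PZ}, and we obtain \eqref{gasz}.

\medskip\noindent\underline{\textit{Passage to the disc.}}
The map $w=(z-e^{\ii\pi/3})/(z-e^{-\ii\pi/3})$ sends the upper half-plane to the unit disc $\mathbb D$, and the points $\infty,0,1$ to $1,\omega,\omega^2$, where $\omega=e^{2\pi\ii/3}$. It turns \eqref{gasz} into
\be
\prod_{j<k}|w_j-w_k|^2\prod_{j=1}^N\frac{\big|1-|w_j|^2\big|^{2N-1}}{|1-w_j^3|^{2N}}.\label{gasw}
\ee
Let $\mathbf K_+$ and $\mathbf K_-$ be the Gram matrices of $1,w,\dots,w^{N-1}$ for this one-body weight, restricted to the inside and to the outside of $\mathbb D$. Andr\'eief's identity gives the full distribution at finite $N$:
\be
\sum_p\mathcal P_2(p,N)\,t^p=\frac{\det(t\mathbf K_++\mathbf K_-)}{\det(\mathbf K_++\mathbf K_-)}.
\ee
Both matrices are positive definite, so this polynomial has $N$ negative real zeros. It is therefore the generating function of a sum of independent Bernoulli variables.

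Inside the disc, \eqref{gasw} is a truncated unitary ensemble \cite{ZS} with three attracting charges on the unit circle. The equilibrium measure of that ensemble with one point charge is found in \cite{BCM}. In our problem the gas occupies both sides of the circle, and we must fix the mass on each side.

\section{The constrained density}\label{secdens}

The external potential of \eqref{gasw} is
\[
Q(w)=2\ln|1-w^3|-2\ln\big|1-|w|^2\big|.
\]
It equals $+\infty$ on the unit circle, except at the points $\omega^j$. There we give it its lower limit $2\ln\frac32$, which is attained radially. Following \cite{Hardy}, we work on the Riemann sphere, with
\[
d(w,w')=\frac{|w-w'|}{\sqrt{(1+|w|^2)(1+|w'|^2)}},\qquad V(w)=Q(w)-\ln(1+|w|^2).
\]
The function $V$ is lower semicontinuous and bounded below, with $V(\infty)=0$. The action of a probability measure $\mu$ is
\be
S[\mu]=\int V\,d\mu+\mathcal E[\mu],\qquad \mathcal E[\mu]=-\iint\ln d(w,w')\,d\mu(w)\,d\mu(w').
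\ee
A measure of finite action has no atoms, and hence no mass on the unit circle. We recall that $\mathcal E[\mu-\mu']>0$ for distinct probability measures of finite energy (see \cite{Hardy}), so $S$ is strictly convex where it is finite. We shall write down the minimizers of $S$ at fixed $\mu(\mathbb D)$ and then verify them.

\medskip\noindent\underline{\textit{The support.}}
For $0\le s\le1$, put
\be
P(r)=-\tfrac18\left[(1+r)(1-10r+r^2)+s(1-r)^3\right],\qquad
D_s=\{w:\ w^3+\bar w^3\ge P(|w|^2)\},
\ee
and let $\mu_s$ have density
\be
\rho_s(w)=\frac2{\pi(1-|w|^2)^2}\,\mathbf 1_{D_s}(w).\label{rho}
\ee
For $s=0$, the inequality defining $D_s$ factorizes as $\prod_{j=0}^2(|w+2\omega^j|^2-3)\ge0$. Thus $D_0$ is the complement of three discs which are orthogonal to the unit circle and touch each other at the points $\omega^j$. It consists of an ideal triangle and its image under $w\mapsto1/\bar w$.

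To describe the other sets, write $w=\sqrt r\,e^{\ii\theta}$ and $x=(1+r)/(1-r)$. Then $x\ge1$ inside the unit circle and $x<-1$ outside, and $d\mu_s=dx\,d\theta/2\pi$ on $D_s$. Direct substitution gives
\begin{align}
(x+1)^3P(r)&=q(x):=2x^3-3x-s,\\
(x+1)^6\left[4r^3-P(r)^2\right]&=C(x):=4(x^2-1)^3-q(x)^2=4sx^3+3x^2-6sx-s^2-4.\label{C}
\end{align}
Let $0<s<1$. Then $C(\pm1)=-(1\pm s)^2<0$, while $C>0$ at the zero that $q$ has in $(-\infty,-1)$. So $C$ has three simple zeros, $e_3<e_2<-1$ and $e_1>1$.

A circle of constant $x$ meets $D_s$ where $\cos3\theta\ge P(r)/(2r^{3/2})$. If $C(x)>0$, this gives three arcs. If $C(x)<0$, it gives the whole circle or nothing, according to the sign of $P$. Now $P(0)<0$, $P(1)=2$ and $P(+\infty)=-\infty$. So we get the whole circle for $1\le x<e_1$ and for $e_2<x<-1$, and nothing for $x<e_3$.

Thus $D_s$ has two components, $D_s^+\ni0$ and $D_s^-\ni\infty$. They are bounded by disjoint piecewise smooth Jordan curves $\Gamma_\pm$, and separated by a ring domain $\Omega$. The component $D_s^-$ lies outside the closed unit disc. The component $D_s^+$ lies in $\mathbb D$, except for three cusps at the points $\omega^j$. By \eqref{C}, the cusps have angular width $\mathcal O((1-r)^{3/2})$. For $s=1$ we have $C=(x+1)^2(4x-5)$, and the outer component has disappeared.

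As $s$ increases, $D_s$ grows inside the circle and shrinks outside. Hence $\rho_s\le\rho_0+\rho_1$. This majorant is $\mathcal O(|w|^{-4})$ at infinity and belongs to $L^a$ for $1\le a<5/4$. Also, $V$ is bounded on its support. It follows that each $\mu_s$ has a continuous logarithmic potential, and that $S[\mu_s]$ and
\be
\kappa(s)=\mu_s(\mathbb D),\qquad A(s)=-\int\ln|w|^2\,d\mu_s(w)
\ee
are continuous on $[0,1]$, as is the total mass of $\mu_s$.

\medskip\noindent\underline{\textit{The Schwarz function.}}
Let $0<s<1$. We claim that there is a meromorphic function $\sigma$ on $\Omega$, with boundary values $\bar w$ on both $\Gamma_+$ and $\Gamma_-$, such that
\be
w^3+\sigma^3=P(w\sigma).\label{curve}
\ee
To prove this, we identify the curve \eqref{curve} with the Schottky double of $\Omega$, as in the theory of quadrature domains \cite{Gust}.

Put $r=w\sigma$ and $\eta=w^3-\sigma^3$, so that $\eta^2=P(r)^2-4r^3$. By \eqref{C}, this sextic has a triple zero at $r=1$ and three simple zeros. It therefore defines a torus. On this torus, $f=(P+\eta)/2$ satisfies $f\cdot(P-\eta)/2=r^3$. Since $P(0)\ne0$ and $\deg P=3$, the function $f$ has one triple zero, one triple pole, and no other zeros or poles. It is not a cube, because a torus carries no function of degree one. So $w=f^{1/3}$ defines a connected unramified triple cover $\mathcal X$. This cover is again a torus, and it is the normalization of \eqref{curve}. The rotation $(w,\sigma)\mapsto(\omega w,\bar\omega\sigma)$ permutes cyclically the three zeros of $w$ on $\mathcal X$, and also its three poles.

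The rotation commutes with the antiholomorphic involution $(w,\sigma)\mapsto(\bar\sigma,\bar w)$. The fixed set of such an involution of a torus consists of at most two circles. If there are two, they cut the torus into two annuli. Here $w$ maps the fixed set onto $\Gamma_+\cup\Gamma_-$, injectively outside a finite set. So there are two circles, and they are mapped with degree $\pm1$ onto $\Gamma_\pm$. The rotation has odd order, so it preserves each annulus.

Let $\mathcal X_+$ be the annulus that contains no zero of $w$. By the argument principle, the number of preimages of a point in $\mathcal X_+$ is locally constant off $\Gamma_\pm$, and changes by $\pm1$ across each curve. It is $0$ in the interior of $D_s^+$. Hence it is $1$ in $\Omega$, and $0$ or $2$ in the interior of $D_s^-$. At $\infty$ it is a multiple of three, so it is $0$. Thus $w$ maps $\mathcal X_+$ conformally onto $\Omega$. The coordinate $\sigma$, viewed as a function of $w$, proves the claim.

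\medskip\noindent\underline{\textit{The resolvent.}}
Extend $\sigma$ by $\sigma(w)=\bar w$ on $D_s$, keep the notation $r=w\sigma(w)$, and set
\be
G(w)=\frac1w\left[\frac{3w^3}{w^3-1}-\frac{2r}{r-1}\right].\label{G}
\ee
On $D_s$ this is $\partial_wQ$, so $\partial_{\bar w}G=\pi\rho_s$ in the interior of $D_s$. On the curve \eqref{curve}, $r=1$ forces $w^3=1$. Hence $G$ is holomorphic in $\Omega$, including at the poles of $\sigma$. It is continuous across $\Gamma_\pm$ away from the cusps. Near a cusp,
\[
w^3-1=\tfrac32(r-1)+\mathcal O(|r-1|^{3/2}).
\]
In $\Omega$ this follows from $w^3=(P+\eta)/2$, with $P(1)=2$ and $P'(1)=3$. In $D_s$ it follows from the width of the cusp. The leading singularities in \eqref{G} thus cancel, and $G=\mathcal O(|w-\omega^j|^{-1/2})$. Consequently $\partial_{\bar w}G=\pi\rho_s$ in the sense of distributions on all of $\mathbb C$. Since $G\sim1/w$ at infinity, Liouville's theorem gives
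\be
G(w)=\int\frac{d\mu_s(w')}{w-w'},\qquad \int d\mu_s=1.
\ee
By continuity, $\mu_0$ and $\mu_1$ are probability measures as well. We get $\kappa(1)=1$. The symmetry of $\mu_0$ under $w\mapsto1/\bar w$ gives $\kappa(0)=\frac12$ and $A(0)=0$.

\medskip\noindent\underline{\textit{Dependence on $s$.}}
Where $C(x)>0$, the density of $x$ under $\mu_s$ is
\[
\frac1\pi\arccos\frac{\sgn(x)\,q(x)}{2(x^2-1)^{3/2}},
\]
and elsewhere it is $0$ or $1$. For fixed $x$ it is monotone and absolutely continuous in $s$, with derivative $\sgn(x)\mathbf 1_{C>0}/(\pi\sqrt C)$. We may therefore integrate this derivative over $x$, by Tonelli's theorem. The loss of mass outside the circle gives
\be
\kappa'(s)=\frac1\pi\int_{e_3}^{e_2}\frac{dx}{\sqrt{C(x)}}.\label{kprime}
\ee
Next, apply Cauchy's formula to $(-C)^{-1/2}$ in the plane cut along $[e_3,e_2]\cup[e_1,\infty)$. This gives
\[
\frac1\pi\int_{C>0}\frac{\sgn(x)\,dx}{(x-t)\sqrt{C(x)}}=\frac1{\sqrt{-C(t)}},\qquad e_2<t<e_1 .
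\]
Since $-\ln|w|^2=\int_{-1}^1dt/(x-t)$, we obtain
\be
A'(s)=\int_{-1}^1\frac{dt}{\sqrt{-C(t)}}.\label{Aprime}
\ee
In particular, $A(s)>0$ for $s>0$.

\medskip\noindent\underline{\textit{Minimality.}}
For $0<s<1$, consider the effective potential
\[
\Phi(w)=Q(w)-2\int\ln|w-w'|\,d\mu_s(w').
\]
It is lower semicontinuous on the sphere, and $\partial_w\Phi=\partial_wQ-G$ off the unit circle. So $\Phi$ is constant on each component of $D_s$. It equals $\Phi(\infty)=0$ on $D_s^-$, and $\Phi(0)=A(s)$ on $D_s^+$. The latter value also holds at the cusps, by taking radial limits.

Now $\Phi$ has no critical point in $\Omega\setminus\{|w|=1\}$. Indeed, by \eqref{G} such a point would satisfy $\sigma(w)=\bar w$, and by \eqref{curve} it would lie on $\Gamma_\pm$. The minimum of $\Phi$ over each of the compact sets $\{|w|\le1\}$ and $\{|w|\ge1\}$ is therefore attained on $D_s$. Since $A(s)>0$, we conclude that $\Phi\ge A(s)$ inside the circle and $\Phi\ge0$ outside.

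For every probability measure $\mu$ of finite action, it follows that
\be
S[\mu]-S[\mu_s]=\int\Phi\,d(\mu-\mu_s)+\mathcal E[\mu-\mu_s]\ \ge\ A(s)\,[\mu(\mathbb D)-\kappa(s)].\label{min}
\ee
The inequality between the outer terms extends to $s=0,1$ by continuity. So $\mu_s$ minimizes $S$ under the constraint $\mu(\mathbb D)=\kappa(s)$. Also, $\mu_0$ is the unconstrained minimizer, which is unique by strict convexity.

\section{The rate function for $\beta=2$}\label{secrate}

Apply \eqref{min} with $\mu=\mu_{s'}$, and then exchange $s$ and $s'$. The two inequalities show that
\be
\frac{dS[\mu_s]}{d\kappa(s)}=A(s).\label{dS}
\ee
To evaluate \eqref{kprime} and \eqref{Aprime}, introduce the operator $\mathcal L=\partial_s\,s(1-s^2)\,\partial_s-\frac89s$ and the polynomial $R$ given by
\[
9R=(10s^2-18)x^4+10sx^3+(45-21s^2)x^2-(13s+s^3)x+8s^2-28 .
\]
Expanding both sides verifies the identity
\[
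s(1-s^2)(C+3q^2)-(1-3s^2)\,qC-\tfrac89sC^2=C\,\partial_xR-\tfrac32R\,\partial_xC .
\]
Since $\partial_sC=2q$ and $\partial_sq=-1$, this identity says that
\be
\mathcal L\,C^{-1/2}=\partial_x\left(R\,C^{-3/2}\right).
\ee
The integral \eqref{kprime} can be taken over a closed contour around $[e_3,e_2]$, so $\mathcal L\kappa'=0$. For \eqref{Aprime}, we note that $9R(\pm1)=-(1\pm s)^3$. Thus $R\,(-C)^{-3/2}$ equals $-1/9$ at both endpoints, the boundary terms cancel, and $\mathcal LA'=0$ as well.

In the variable $m=s^2$, the equation $\mathcal Lf=0$ becomes $\partial_m\,m(1-m)\,\partial_mf=\frac29f$. This is the hypergeometric equation of $F$, and it is invariant under $m\mapsto1-m$. Its solutions bounded at $m=0$ are the multiples of $F(m)$, and those bounded at $m=1$ are the multiples of $F(1-m)$. As $s\to1$ we have $e_2,e_3\to-1$ and $e_1\to\frac54$, so $\kappa'\to\frac13$. As $s\to0$ we have $A'\to\int_{-1}^1(4-3t^2)^{-1/2}dt=2\pi/(3\sqrt3)$. Hence
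\be
\kappa'(s)=\frac13F(1-s^2),\qquad A'(s)=\frac{2\pi}{3\sqrt3}F(s^2).
\ee
Together with \eqref{dS}, this shows that \eqref{rate} defines $\psi$ on all of $[0,1]$, and that
\be
\psi(\kappa(s))=\tfrac12\left(S[\mu_s]-S[\mu_0]\right).\label{psiS}
\ee

It remains to justify the saddle point evaluation. The measure \eqref{gasw} can be written exactly as
\[
\exp\Big[-\sum_{j\ne k}\mathcal K(w_j,w_k)\Big]\prod_jd\nu(w_j),
\]
where
\[
\mathcal K(w,w')=\frac{V(w)+V(w')}2-\ln d(w,w'),\qquad d\nu=\frac{e^{-V(w)/2}\,d^2w}{|1-w^3|\sqrt{1+|w|^2}}.
\]
Let $Z_{N,p}$ be its mass on the configurations with exactly $p$ points in $\mathbb D$, and suppose that $p/N\to\kappa=\kappa(s)$.

The measure $\nu$ is finite, and $\mathcal K$ is an increasing limit of continuous kernels on a compact space. The standard truncation argument (\cite{Hardy}, Proposition 2.3 and section 2.3) uses only these two facts. It bounds by $\exp[-N^2\inf_{\mathcal F}S+o(N^2)]$ the mass of the configurations whose empirical measure lies in a closed set $\mathcal F$. We take
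\[
\mathcal F=\{\mu:\ \mu(|w|\le1)\ge\kappa-\varepsilon,\ \ \mu(|w|\ge1)\ge1-\kappa-\varepsilon\}.
\]
On this set $S\ge S[\mu_s]-\varepsilon A(s)$, by \eqref{min}. Letting $\varepsilon\to0$ gives $\limsup N^{-2}\ln Z_{N,p}\le-S[\mu_s]$.

For the lower bound, we apply Jensen's inequality with a product trial law. We draw $p$ points from the normalized restriction of $\mu_s$ to the inside of the circle, and $N-p$ points from its normalized restriction to the outside. (If $s=1$, we use $\mu_0$ for the outside points.) By the bounds on $\rho_s$, these laws have finite action and finite entropy relative to $\nu$. The mean of $\sum_{j\ne k}\mathcal K$ is then $N^2S[\mu_s]+o(N^2)$, and the entropy term is $\mathcal O(N)$. Thus $N^{-2}\ln Z_{N,p}\to-S[\mu_s]$.

The same bounds give $N^{-2}\ln\sum_pZ_{N,p}\to-S[\mu_0]$. By \eqref{psiS} and the symmetry $\bM\mapsto-\bM$, we obtain $(2N^2)^{-1}\ln\mathcal P_2(p,N)\to-\psi(\kappa)$ whenever $p/N\to\kappa$. This implies \eqref{ldp} for $\beta=2$. Finally, every closed set of measures that does not contain $\mu_0$ has exponentially small probability. In the variable $z$, the measure $\mu_0$ is the limit stated in Theorem \ref{thm1}, whose proof is now complete.

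\section{Behavior of $\psi$ at $\kappa=1/2$ and $\kappa=1$}\label{secasym}

From \eqref{rate},
\be
\psi''(\kappa)=\frac\pi{\sqrt3}\,\frac{F(s^2)}{F(1-s^2)}>0,\qquad 0<s<1,
\ee
so $\psi$ is strictly convex. We note that $e^{-2\psi''}$ is the nome of Ramanujan's cubic theory of elliptic functions \cite{BBG}, evaluated at $1-s^2$.

As $s\to0$ we have $F(1-s^2)\sim(\sqrt3/\pi)\ln(1/s)$. So $\delta=\kappa-\frac12\sim s\ln(1/s)/(\pi\sqrt3)$, and $\ln\delta\sim\ln s$. Therefore $\psi''\sim\pi^2/[3\ln(1/\delta)]$. Integrating twice gives the second formula in \eqref{special}.

For the endpoint, we expand $F(u^2)$ in its power series in $\psi(1)=\int_0^1\psi'(\kappa(s))\,\kappa'(s)\,ds$. All the terms are positive. We use the classical integral
\[
\int_0^1s^{2n+1}F(1-s^2)\,ds=\frac{(n!)^2}{2\,\Gamma(n+\frac43)\Gamma(n+\frac53)}
\]
and find
\[
4\psi(1)=\sum_{n\ge0}\frac1{(2n+1)(3n+1)(3n+2)}=\sum_{n\ge0}\left[\frac1{n+\frac13}+\frac1{n+\frac23}-\frac2{n+\frac12}\right]=3\ln3-4\ln2 .
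\]
This is the first formula in \eqref{special}.

\section{Exact variance at finite $N$ and Gaussian fluctuations}\label{secvar}

In this section $\beta=1$, $2$ or $4$. The Cayley transforms $\bU_j=(1+\ii\bH_j)(1-\ii\bH_j)^{-1}$ are independent samples of Dyson's circular ensemble \cite{Hua,Brouwer}. For a unitary matrix $\bU$ without the eigenvalue $-1$, let $2\pi Y(\bU)$ be the sum of its eigenangles, taken in $(-\pi,\pi)$. For $\beta=4$ we take half of this sum in the complex representation of size $2N$. Then
\be
N_+-\frac N2=Y(\bU_1)+Y(\bU_2)-Y(-\bU_1\bU_2).\label{cocycle}
\ee
This is a form of Souriau's formula for the Maslov index \cite{Souriau,CLM}. We recall the proof, for which it suffices to treat complex Hermitian matrices. We have
\[
\bU_1\bU_2-1=2\ii(1-\ii\bH_1)^{-1}\bM(1-\ii\bH_2)^{-1},
\]
so the right-hand side of \eqref{cocycle} is continuous as long as $\bM$ is invertible. Taking determinants shows that it lies in $N/2+\mathbb Z$. We may therefore deform $\bH_1$ to $0$ at fixed $\bM$. Each eigenvalue $\lambda$ of $\bM$ then contributes $\frac12\sgn\lambda$, which proves \eqref{cocycle}.

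\medskip\noindent\underline{\textit{The variance.}}
The circular ensemble is the invariant measure of a transitive action $\bU\mapsto\bW\bU\bW'$. Here $\bW$ is unitary, and $\bW'$ is its transpose ($\beta=1$), an arbitrary unitary matrix ($\beta=2$) or its dual ($\beta=4$). The ensemble is also invariant under $\bU\mapsto\bU^{-1}$. The function $c(\bU,\bV)=Y(-\bU\bV^{-1})$ is antisymmetric, and is invariant when the group acts on both arguments. With $(\bV_1,\bV_2,\bV_3)=(\bU_1,-1,\bU_2^{-1})$, formula \eqref{cocycle} reads
\be
N_+-\frac N2=c(\bV_1,\bV_2)+c(\bV_2,\bV_3)+c(\bV_3,\bV_1).\label{three}
\ee
By invariance, the law of this sum is unchanged if all three $\bV_j$ are independent samples of the ensemble.

Any two terms of \eqref{three} share exactly one matrix. Given that matrix they are independent, and each has the law of $Y=Y(\bU_1)$, whatever the value of the shared matrix. The three terms are therefore \emph{pairwise independent}, and
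\be
\Var(N_+)=3\Var(Y).
\ee
The law of $Y$ is given by the Morris integral \cite{Forrester,KS}:
\be
\varphi(t)=\langle e^{2\pi\ii tY}\rangle=\prod_{j=0}^{N-1}\frac{\Gamma(1+\frac{\beta j}2)^2}{\Gamma(1+\frac{\beta j}2+t)\Gamma(1+\frac{\beta j}2-t)}=\prod_{j=0}^{N-1}\prod_{n\ge1}\left[1-\frac{t^2}{(n+\beta j/2)^2}\right].\label{morris}
\ee
Expanding to order $t^2$ proves \eqref{var}. The inner sum in \eqref{var} is $2/(\beta j)+\mathcal O(j^{-2})$, which gives the logarithmic growth. For $\beta=2$ the result simplifies to
\be
\Var(N_+)=\frac N4-\frac3{2\pi^2}\sum_{k=1}^{N-1}\frac{N-k}{k^2}=\frac3{2\pi^2}(\ln N+\gamma+1)+o(1),
\ee
where $\gamma$ is Euler's constant. At $N=2$ this equals $\frac12-\frac3{2\pi^2}$, compared with $\frac12-\frac2{\pi^2}$ for one Cauchy matrix \cite{MMSV}.

\medskip\noindent\underline{\textit{The central limit theorem.}}
Pairwise independence alone does not give a Gaussian limit. We use an argument based on eigenvalue multiplicities, familiar from the theory of quasirandom groups \cite{Gowers}. For $|t|\le\frac12$, let $\mathcal T$ be the operator with kernel $e^{2\pi\ii t\,c(\bU,\bV)}$ on the $L^2$ space of the circular ensemble. It is self-adjoint and commutes with the group action. Moreover,
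\[
\Tr\mathcal T^2=1,\qquad\Tr\mathcal T^3=\langle e^{2\pi\ii t(N_+-N/2)}\rangle .
\]
Let $\mathcal G$ be the subgroup $SU(N)$, $SU(N)\times SU(N)$ or $SU(2N)$, for $\beta=1,2,4$ respectively. Its orbits are the level sets of $\chi(\bU)=e^{2\pi\ii Y(\bU)}$, which is the determinant (the quaternion determinant for $\beta=4$). So the $\mathcal G$-invariant functions are spanned by the powers $\chi^m$, $m\in\mathbb Z$. Since $\chi(\bV)=(-1)^N\chi(\bU)e^{-2\pi\ii c(\bU,\bV)}$, we have $\mathcal T\chi^m=\pm\varphi(t-m)\chi^m$.

The $j$th ratio of Gamma functions in \eqref{morris} is the characteristic function of the density proportional to $\cos^{\beta j}(\theta/2)$ on $(-\pi,\pi)$. Its modulus is thus at most one. Keeping only the factor $j=0$, we get $|\varphi(t-m)|\le|\sin\pi t|/(\pi|t-m|)\le2|t|$ for $m\neq0$.

On the orthogonal complement of the $\chi^m$, every eigenspace of $\mathcal T$ is a representation of $\mathcal G$ without invariant vectors. Its dimension is therefore at least $N$. Because $\Tr\mathcal T^2=1$, the corresponding eigenvalue has modulus at most $N^{-1/2}$. Using $\Tr\mathcal T^2=1$ once more, we obtain
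\be
\left|\langle e^{2\pi\ii t(N_+-N/2)}\rangle-\varphi(t)^3\right|\le\max\left(2|t|,N^{-1/2}\right).
\ee
By \eqref{morris}, $\ln\varphi(t)=-2\pi^2t^2\Var(Y)+\mathcal O(t^4)$, uniformly in $N$. Taking $2\pi t=u/\sqrt{\Var(N_+)}$ with $u$ fixed, we see that the characteristic function tends to $e^{-u^2/2}$. This completes the proof of Theorem \ref{thm3}.

\section{Conclusion}\label{secconc}

Averaging two independent Cauchy matrices preserves the mean density, but it changes both the typical and the large fluctuations of the index. For $\beta=1,2,4$, the prefactor of the variance goes from $2/(\beta\pi^2)$ to $3/(\beta\pi^2)$, and the rate function becomes \eqref{rate}. Both computations use the symmetry between the three Lagrangian subspaces. It appears in the three terms of \eqref{three} and in the three cusps of the gas \eqref{gasw}.

This symmetry is lost for unequal weights and for sums of $k\ge3$ matrices, which we have not treated. The picture of \cite{KM}, in which the summands contribute independently to the tail of the spectrum, suggests a prefactor $(k+1)/(\beta\pi^2)$. The rate function for $k\ge3$ remains open. We also do not know whether $N_+$ is distributed as a sum of independent Bernoulli variables when $\beta=1$ or $4$.

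\appendix
\section{The rate function for $\beta=1$ and $\beta=4$}\label{app}

Fix $\alpha\in\mathbb R$, and let
\[
\Lambda_{\beta,N}(\alpha)=\frac1{\beta N^2}\ln\langle e^{\beta N\alpha N_+}\rangle .
\]
By section \ref{secrate}, $\Lambda_{2,N}(\alpha)\to\max_\kappa[\alpha\kappa-\psi(\kappa)]$. This limit is differentiable in $\alpha$, because $\psi$ is strictly convex. We shall prove that
\be
\Lambda_{\beta,N}(\alpha)-\Lambda_{2,N}(\alpha)\to0\qquad(\beta=1,4).\label{goal}
\ee
The G\"artner--Ellis theorem \cite{DZ} then gives \eqref{ldp}.

We represent the index by a diffusion of Dyson type, in which $\beta$ enters only through small terms. Dyson's Brownian motion plays a similar role for spherical integrals in \cite{GZ}. We also use the following known fact \cite{HP}. The empirical measure of the circular ensemble satisfies a large deviation principle at speed $\beta N^2$, with the $\beta$-independent rate function
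\be
\mathcal I[\mu]=-\frac12\iint\ln|e^{\ii\theta}-e^{\ii\theta'}|\,d\mu(\theta)\,d\mu(\theta').\label{circ}
\ee

\medskip\noindent\underline{\textit{A diffusion.}}
For $x=(x_1<\dots<x_N)$, let $u_p(x)$ be the probability that $\mathrm{diag}(\sinh x_j)+\bH$ has index $p$. By \eqref{poisson} and Stieltjes inversion,
\be
\sum_p\frac pN\,u_p(x)=m(x):=\frac12+\frac1{\pi N}\sum_j\arctan(\sinh x_j).\label{mean}
\ee
Consider the domain $\{\bX+\ii\bY:\bY>0\}$, with the invariant metric $\Tr(\bY^{-1}d\bX)^2+\Tr(\bY^{-1}d\bY)^2$. The probability that $\bX+\bY^{1/2}\bH\bY^{1/2}$ has index $p$ is the Poisson integral of a bounded function. It is therefore smooth and annihilated by the Laplace--Beltrami operator \cite{Hua,Koranyi}. By Sylvester's law of inertia it equals $u_p(x)$, where the $\sinh x_j$ are the eigenvalues of $\bY^{-1/2}\bX\bY^{-1/2}$.

The $x_j$ label the orbits of the general linear group, which is unimodular and acts isometrically by congruence. At $\bX=\mathrm{diag}(\sinh x_j)$ and $\bY=1$, we have $\cosh x_j\,dx_j=d\bX_{jj}-\sinh x_j\,d\bY_{jj}$. So the gradients of the $x_j$ are orthonormal. The Riemannian volume is $d\bX\,d\bY$ times a power of $\det\bY$. It factorizes into a measure in $\bY$, a measure on the eigenvectors, and $J(x)\,dx$, where
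\[
J(x)=\prod_j\cosh x_j\prod_{j<k}|\sinh x_j-\sinh x_k|^\beta .
\]
The radial part of the Laplacian (\cite{Helgason}, chapter II, section 3) is thus $J^{-1}\sum_j\partial_jJ\partial_j$. After division by $\beta N$, this operator generates the diffusion
\be
dx_j=\sqrt{\frac2{\beta N}}\,dB_j+\left[b_j(x)+\frac{\tanh x_j}{\beta N}\right]dt,\label{sde}
\ee
where
\[
b_j=\frac1N\sum_{k\ne j}\frac{\cosh x_j}{\sinh x_j-\sinh x_k}=\frac1{2N}\sum_{k\ne j}\left[\coth\frac{x_j-x_k}2+\tanh\frac{x_j+x_k}2\right].
\]
This is Dyson's Brownian motion with an additional bounded Lipschitz drift. Since $\beta\ge1$, it has a global strong solution without collisions, by \cite[section 4.3]{AGZ} and Girsanov's theorem.

Each $u_p(x(t))$ is a bounded martingale. Fix a time $T$. Given the path up to time $T$, sample an integer $n$ with law $p\mapsto u_p(x(T))$. For any stopping time $\tau\le T$, the conditional law of $n$ given the past $\mathcal F_\tau$ is then $p\mapsto u_p(x(\tau))$. In particular, $n$ has the law $p\mapsto u_p(x(0))$.

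\medskip\noindent\underline{\textit{A bounded time suffices.}}
We claim that for all $\varepsilon,K>0$ there is a time $T$ such that
\be
\Prob\left[\,|n/N-m(x(T))|>9\varepsilon\,\right]\le e^{-KN^2}\label{decide}
\ee
for all large $N$, uniformly in $x(0)$ and in $\beta=1,2,4$.

Choose $L$ so large that two conditions hold. First, $\frac12-\frac1\pi\arctan(\sinh L)\le\varepsilon$. Second, for large $N$, the probability that more than $\varepsilon N$ eigenvalues of $\bH$ have modulus at least $\sinh L$ is at most $e^{-2KN^2}$. The second condition can be met because \eqref{circ} tends to infinity when a mass $\varepsilon$ is confined to a shrinking arc.

Call $x$ \emph{good} if at most $\varepsilon N$ of its coordinates lie in $(-L,L)$. For good $x$, let $n_0$ be the number of coordinates that are at least $L$. Then $|m(x)-n_0/N|\le2\varepsilon$. Outside the exceptional event above, $\bH$ is the sum of a matrix of norm less than $\sinh L$ and a matrix of rank at most $\varepsilon N$. By Weyl's inequalities, the index of $\mathrm{diag}(\sinh x_j)+\bH$ is then within $2\varepsilon N$ of $n_0$, and hence within $4\varepsilon N$ of $Nm(x)$.

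Let $\tau$ be the first time at which $x(t)$ is good, and let $v=N^{-1}\sum_j1/\cosh x_j\in[0,1]$. By It\^o's formula, the martingale part of $v$ has quadratic variation at most $t/N^2$, and the drift of $v$ is
\[
-\frac1{N^2}\sum_{j<k}\frac{\tanh x_j-\tanh x_k}{\sinh x_j-\sinh x_k}+\mathcal O(1/N).
\]
Every quotient in this sum is positive. It is at least $1/\cosh^3L$ when $|x_j|,|x_k|<L$. So for large $N$, the drift before time $\tau$ is at most $-c_0$, where $c_0=\varepsilon^2/(4\cosh^3L)$. On the event $\tau>T$, the martingale part must therefore reach $c_0T-1$. For $T$ large enough, this gives
\[
\Prob[\tau>T]\le\exp\left[-N^2(c_0T-1)^2/(2T)\right]\le e^{-2KN^2}.
\]
Hence the event $E=\{|n/N-m(x(\tau\wedge T))|>4\varepsilon\}$ has probability at most $2e^{-2KN^2}$. By \eqref{mean}, $m(x(T))$ is the conditional mean of $n/N$ given $\mathcal F_T$. So
\[
|m(x(T))-m(x(\tau\wedge T))|\le4\varepsilon+\Prob[E\mid\mathcal F_T].
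\]
By Markov's inequality, the last term exceeds $\varepsilon$ with probability at most $\Prob[E]/\varepsilon$. This proves \eqref{decide}.

\medskip\noindent\underline{\textit{Coupling different values of $\beta$.}}
For a starting point $x$, define
\[
g_{\beta,N}(x)=\frac1{\beta N^2}\ln\sum_pu_p(x)e^{\beta N\alpha p},\qquad
g^T_{\beta,N}(x)=\frac1{\beta N^2}\ln\left\langle e^{\beta N^2\alpha\,m(x(T))}\right\rangle .
\]
Take $K>4|\alpha|$ in \eqref{decide}. Since $n/N$ and $m$ lie in $[0,1]$, we get $|g_{\beta,N}-g^T_{\beta,N}|\le9\varepsilon|\alpha|+o(1)$, uniformly in $x$.

The Bou\'e--Dupuis formula \cite{BD} states that, for a bounded measurable functional $f$ of Brownian motion on $[0,T]$,
\[
\ln\langle e^{f(B)}\rangle=\sup_h\left\langle f\Big(B+\int_0^\cdot h\,dt\Big)-\frac12\int_0^T|h|^2dt\right\rangle,
\]
where $h$ ranges over progressively measurable drifts of finite mean energy. With $h=\sqrt{\beta N/2}\,a$, it gives
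\be
g^T_{\beta,N}(x)=\sup_a\left\langle\alpha\,m(x^{\beta,a}(T))-\frac1{4N}\int_0^T|a|^2dt\right\rangle .\label{control}
\ee
Here $x^{\beta,a}$ solves \eqref{sde} with the extra drift $a$. This solution exists and has no collisions, because the law of the shifted path is absolutely continuous with respect to Wiener measure. The cost in \eqref{control} does not depend on $\beta$.

On the chamber $x_1<\dots<x_N$, the $\coth$ part of $b$ is the gradient of a concave function, and the $\tanh$ part is $\frac12$-Lipschitz. Hence
\[
(x-x')\cdot(b(x)-b(x'))\le\tfrac12|x-x'|^2 .
\]
Now run $x^{\beta,a}$ and $x^{2,a}$ with the same starting point, Brownian motion and control. The control cancels in their difference $\Delta$. The noise of $\Delta$ has total variance at most $1$ per unit time, and the terms $\tanh x_j/(\beta N)$ contribute a drift of norm $\mathcal O(N^{-1/2})$. It\^o's formula and Gr\"onwall's lemma therefore bound $\langle|\Delta(T)|^2\rangle$ by a constant that depends only on $T$.

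The function $m$ has Lipschitz constant $1/(\pi\sqrt N)$. So \eqref{control} gives $|g^T_{\beta,N}-g^T_{2,N}|=\mathcal O(N^{-1/2})$, uniformly in $x$. Since $\varepsilon$ is arbitrary,
\be
\sup_x|g_{\beta,N}(x)-g_{2,N}(x)|\to0.\label{unif}
\ee

\medskip\noindent\underline{\textit{Averaging over $\bH_1$.}}
By the invariance of $\bH_2$, we have $e^{\beta N^2\Lambda_{\beta,N}}=\langle e^{\beta N^2g_{\beta,N}(x)}\rangle$, where the $\sinh x_j$ are the eigenvalues of $\bH_1$. By \eqref{unif} we may replace $g_{\beta,N}$ by $g_N:=g_{2,N}$, which changes $\Lambda_{\beta,N}$ by $o(1)$.

We regard $g_N$ as a function of the empirical measure of the angles $2\arctan(\sinh x_j)$. Suppose that two such measures are at distance $k/N$ in the Kolmogorov metric, that is, the uniform distance between distribution functions. After a permutation, the entries of one diagonal matrix exceed those of the other in at most $k$ places. By Weyl's inequalities, $g_N$ is thus $|\alpha|$-Lipschitz in this metric. It is also bounded by $|\alpha|$. We extend it to all probability measures on the circle, keeping both properties.

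The measures without atoms form a separable space in the Kolmogorov metric. So every subsequence has a further subsequence along which $g_N$ converges pointwise, on these measures, to some function $g$. Weak convergence to a measure without atoms implies convergence in the Kolmogorov metric. Hence, along this subsequence, $g_N(\mu_N)\to g(\mu)$ whenever $\mu_N\to\mu$ weakly and $\mathcal I[\mu]<\infty$.

Each such $\mu$ therefore has a weak neighborhood on which $g_N$ is eventually as close to $g(\mu)$ as we wish. Small neighborhoods of measures with $\mathcal I=\infty$ contribute negligibly, because $g_N$ is bounded. We cover the compact space of measures by finitely many of these neighborhoods, as in the proof of Varadhan's lemma \cite{DZ}, and obtain
\[
\Lambda_{\beta,N}(\alpha)\to\sup_{\mathcal I[\mu]<\infty}\left(g(\mu)-\mathcal I[\mu]\right)
\]
along the subsequence, for each of $\beta=1,2,4$. The right-hand side does not depend on $\beta$. This proves \eqref{goal}, and completes the proof of Theorem \ref{thm2}.

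\end{document}
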